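# Natural Formulations for Two Node-Disjoint Hop-Constrained Survivable Network Design with Five or More Hops

Claude

*Autonomous unpublished manuscript*

Given a simple graph with edge weights, a set of demands and a hop limit $L$, the two node-disjoint hop-constrained survivable network design problem asks for a cheapest subgraph joining the ends of each demand by two node-disjoint paths with at most $L$ edges. Its known formulation in the design variables is valid only for $L\le 4$. We extend it to every $L$ by adding one class of inequalities, each obtained from a set of distinguished nodes. Three distinguished nodes suffice for $L=5$ and five for $L=6$, and neither number can be reduced. In general this class requires $2^{\Theta(L)}$ distinguished nodes. For complete graphs with one demand, the added inequalities can all be chosen facet defining. We also show that a polynomially separable class of metric inequalities formulates the problem on all graphs exactly when $L\le 6$. For edge-disjoint paths the corresponding threshold is $L\le 5$.

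**Keywords:** survivable network; node-disjoint paths; hop constraint; natural formulation; facet; separation

## 1. INTRODUCTION

Let $G=(N,E)$ be a simple undirected graph with edge weights, $D$ a set of pairs of distinct nodes, called *demands*, and $L\ge2$ an integer. In the *Two Node-Disjoint Hop-Constrained Survivable Network Design Problem* (TNHNDP), a *solution* is a set $F\subseteq E$ that contains, for each $(s,t)\in D$, two $st$-paths with at most $L$ edges and no common inner node. A solution of least weight is sought. The version with edge-disjoint paths is denoted by TEHNDP. A *natural formulation* is an integer program whose only variables are the design variables $x(e)$, $e\in E$. Such a program can always be written by excluding the infeasible edge sets one at a time. The real question is whether structured classes of inequalities suffice, preferably classes that can be separated efficiently.

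In [4, Theorem 1], Diarrassouba, Kutucu and Mahjoub formulate the TNHNDP for $L\in\{2,3,4\}$ with cut and path-cut inequalities, building on Huygens and Mahjoub [9]. They point out that this formulation fails for $L\ge5$, and that no natural formulation is known for either problem even when $L=5$. For the TEHNDP, formulations are given by Huygens et al. [10] for $L\le3$ and in [9] for $L=4$. Later, Diarrassouba et al. [5] study $k$ node-disjoint paths, again with $L\le 4$. The underlying graph-theoretic fact is due to Lovász et al. [11]: the node version of Menger's theorem holds for paths of length at most 4, but not for longer ones.

Larger hop limits have been handled with additional variables. Gouveia et al. [8] use hop-indexed flows for node-disjoint paths. Botton et al. [2] apply Benders decomposition to a hop-indexed model for edge-disjoint paths. They show that their cuts contain the inequalities previously used for $L\le4$, as well as new inequalities when $L\ge5$.

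In this paper we remove the restriction on $L$ from the theorem of [4]. The main step is a Menger-type theorem for $L=5$ and $L=6$. For nonadjacent $s$ and $t$, two node-disjoint paths with at most $L$ edges fail to exist exactly when every such path collects a weighted majority of a fixed set of at most three nodes ($L=5$) or five nodes ($L=6$). It follows that, for integer design variables, fractional flows are as good as integer flows when $L\le6$ for the TNHNDP and when $L\le5$ for the TEHNDP. We show that both bounds are sharp.

Section 2 introduces the new inequalities and states the main theorem, which is proved in Section 3. Facets are discussed in Section 4. Section 5 treats edge-disjoint paths and more than two paths, Section 6 deals with separation, and Section 7 concludes. We first fix some notation.

An *$L$-$st$-path* is an $st$-path with at most $L$ edges. If $S$ consists of nodes or edges, $G-S$ is the graph left after deleting them. An *$st$-cut* is the set of edges leaving a node set that contains $s$ but not $t$. Let $(V_0,\dots,V_{L+1})$ be a partition of the nodes into nonempty sets, with $s\in V_0$ and $t\in V_{L+1}$. The edges between sets $V_i$ and $V_j$ with $|i-j|>1$ form an *$L$-$st$-path-cut* (Dahl [3]). We use the word *barrier* for an edge set that is an $st$-cut or an $L$-$st$-path-cut, the demand being understood. The incidence vector of $F$ is $x^F$, and $x(T)=\sum_{e\in T}x(e)$. A linear system *formulates* a problem if its integer points are exactly the incidence vectors of the solutions.

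## 2. NATURAL FORMULATION FOR THE TNHNDP

We will repeatedly use the following standard fact.

**Lemma 1.** *Let $F\subseteq E$, and let $S$ be a set of edges and of nodes other than $s$ and $t$. Every $L$-$st$-path of $F$ meets $S$ if and only if $F$ is disjoint from some barrier of $G-S$.*

**Proof.** A barrier of $G-S$ meets every $L$-$st$-path of $G-S$, which gives one direction. Conversely, suppose that $(N,F)-S$ has no $L$-$st$-path. If $t$ cannot be reached from $s$ in this graph, take the cut defined by the component of $s$. Otherwise let $V_i$, $0\le i\le L$, consist of the nodes at distance $i$ from $s$, and let $V_{L+1}$ contain the remaining nodes. ∎

The system of [4] consists of the following inequalities, for all $(s,t)\in D$:

$$x(T)\ge2\quad\text{for every barrier }T\text{ of }G,\tag{2.1}$$

$$x(T)\ge1\quad\text{for every barrier }T\text{ of }G-z,\ z\in N\setminus\{s,t\},\tag{2.2}$$

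$$0\le x(e)\le1\quad\text{for every }e\in E.\tag{2.3}$$

**Theorem 2 ([4, 9]).** *For $L\in\{2,3,4\}$, inequalities (2.1)–(2.3) formulate the TNHNDP.*

By Lemma 1, $x^F$ satisfies (2.1) for $(s,t)$ exactly when $F$ contains an $L$-$st$-path and no edge lies on all such paths. It also satisfies (2.2) exactly when, in addition, no inner node lies on all of them.

To go further, call a family $\mathcal S$ of sets *$k$-blocking* if there are no $k$ pairwise disjoint sets each of which meets every member of $\mathcal S$. For $k=2$ we simply say *blocking*. The *order* of $\mathcal S$ is the number of elements in the union of its members.

Let $(s,t)\in D$, let $\mathcal S$ be a blocking family of subsets of $N\setminus\{s,t\}$, and choose a barrier $T_S$ of $G-S$ for each $S\in\mathcal S$. The corresponding *blocking inequality* is

$$x\Big(\bigcup_{S\in\mathcal S}T_S\Big)\ge1.\tag{2.4}$$

Its order is that of $\mathcal S$.

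**Theorem 3.** *Blocking inequalities are valid for the TNHNDP, for every $L\ge2$.*

**Proof.** If $x^F$ violates (2.4), then by Lemma 1 the inner node set of each $L$-$st$-path of $F$ meets every member of $\mathcal S$. No two such sets are disjoint, so $F$ is not a solution. ∎

Four types of families play a special role. In the table, $a,b,c,p,q$ are distinct, and $apq$ stands for $\{a,p,q\}$.

| Type | Members | Weights of $a,b,c,p,q$ |
|---|---|---|
| $\mathcal S_1$ | $a$ | $1,0,0,0,0$ |
| $\mathcal S_3$ | $ab,\ ac,\ bc$ | $1,1,1,0,0$ |
| $\mathcal S_4$ | $ab,\ ac,\ ap,\ bcp$ | $2,1,1,1,0$ |
| $\mathcal S_5$ | $ab,\ ac,\ apq,\ bcp,\ bcq$ | $3,2,2,1,1$ |

These are classical weighted majority systems (see [7]). In each row the total weight is odd, and the members are the minimal sets carrying more than half of it. Hence any two members intersect. A set meeting all members must itself carry more than half of the weight, so each family is blocking. Type $\mathcal S_1$ gives inequalities (2.2).

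Let $\kappa(L)$ be the least positive integer such that (2.1)–(2.3) and the blocking inequalities of order at most $\kappa(L)$ formulate the TNHNDP for all $G$ and $D$. Theorem 2 says that $\kappa(L)=1$ for $L\le4$. Our main result is the following.

**Theorem 4.** *For every simple graph $G$ and demand set $D$, the TNHNDP is formulated by (2.1)–(2.3) together with*

1. *the blocking inequalities of type $\mathcal S_3$, if $L=5$;*
2. *the blocking inequalities of types $\mathcal S_3$, $\mathcal S_4$ and $\mathcal S_5$, if $L=6$;*
3. *the blocking inequalities of order at most $(L-1)\binom{2L-2}{L-1}$, for any $L\ge2$.*

*Moreover, $\kappa(5)=3$, $\kappa(6)=5$, and $\kappa(L)\ge2^{\lfloor (L-5)/2\rfloor}$ for all $L\ge5$. In particular, $\kappa(L)=2^{\Theta(L)}$.*

## 3. GRAPHS WITHOUT TWO NODE-DISJOINT $L$-$st$-PATHS

In this section we describe the infeasible graphs, first for $L\le6$ and then in general. We then derive the formulations and the lower bounds of Theorem 4.

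### 3.1. *Five and Six Hops*

Call a family *$L$-admissible* if it has type $\mathcal S_1$ when $L\le4$, type $\mathcal S_1$ or $\mathcal S_3$ when $L=5$, and any of the four types when $L=6$.

**Theorem 5.** *Let $2\le L\le6$, and let $s,t$ be nonadjacent nodes of a graph $H$ that contains an $L$-$st$-path. Then $H$ has no two node-disjoint $L$-$st$-paths if and only if there is an $L$-admissible family $\mathcal S$, on nodes other than $s$ and $t$, such that every $L$-$st$-path contains a member of $\mathcal S$.*

The condition is sufficient because the members of $\mathcal S$ pairwise intersect. Its necessity for $L\le4$ is contained in [11]. We therefore assume that $L\in\{5,6\}$ and that $H$ has no two node-disjoint $L$-$st$-paths.

Let $X$ and $Y$ be the neighborhoods of $s$ and $t$, and put $\ell=L-2$. For the rest of this subsection we work in $H-\{s,t\}$. A *short walk* is a walk from $X$ to $Y$ with at most $\ell$ edges. A *short path* is a short walk without repeated nodes that meets $X$ only in its first node and $Y$ only in its last. The *position* of a node on a short path is the number of edges preceding it. Every short walk contains a short path, and by assumption

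$$\text{any two short walks have a common node.}\tag{3.5}$$

It suffices to find an admissible family such that every short path contains one of its members. If some node lies on all short paths, type $\mathcal S_1$ will do. So we assume that

$$\text{no node lies on all short paths.}\tag{3.6}$$

Let $\alpha(v)$ and $\beta(v)$ be the distances from $v$ to $X$ and to $Y$, and let $d$ be the distance between $X$ and $Y$. By (3.5) and (3.6), $d\ge1$. A walk of length $d$ from $X$ to $Y$ is a *geodesic*. Let $\Delta$ be the digraph with an arc $(u,v)$ for each edge $uv$ such that $\alpha(v)=\alpha(u)+1\le d$. The geodesics are the dipaths from $X$ to $Y$ in $\Delta$. By (3.5) and Menger's theorem, some node lies on all of them. Thus (3.6) gives $1\le d\le\ell-1$.

**Lemma 6.** *If there are $a\in X$ and $b\in Y$ such that every short path contains $a$ or $b$, then the required family exists.*

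**Proof.** An *$a$-path* is a short path avoiding $b$, and a *$b$-path* is a short path avoiding $a$. Both kinds exist by (3.6). Write an $a$-path as $P=(u_0,\dots,u_m)$ with $u_0=a$. Write a $b$-path backwards, as $Q=(v_0,\dots,v_n)$ with $v_0=b$.

Suppose that $u_i=v_j$. Then $i,j\ge1$, and the walk $(v_n,\dots,v_j,u_{i+1},\dots,u_m)$ goes from $X$ to $Y$ and avoids $a$ and $b$. It is not short, so

$$i+j\le m+n-\ell-1\le\ell-1.\tag{3.7}$$

If $\ell=3$, this gives $u_1=v_1$ for every choice of $P$ and $Q$. Calling this node $c$, we see that every short path contains two of $a,b,c$, which is type $\mathcal S_3$.

Now let $\ell=4$. By (3.5) and (3.7), we always have $m,n\ge3$. Call $\{u_1,u_2\}$ and $\{v_1,v_2\}$ the *traces* of $P$ and $Q$. By (3.7), every common node of $P$ and $Q$ lies in both traces, and $u_2\ne v_2$. Let $\mathcal A$ and $\mathcal B$ be the sets of traces of the $a$-paths and of the $b$-paths. Each member of $\mathcal A$ meets each member of $\mathcal B$.

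We first show that $\mathcal A$ and $\mathcal B$ cannot both contain two disjoint members. Suppose that $a$-paths $P,P'$ have disjoint traces, and that so do $b$-paths $Q,Q'$. Both pairs of traces then partition the same four nodes. Neither $u_2$ nor $u_2'$ can equal $v_2$ or $v_2'$. After exchanging $Q$ and $Q'$ if necessary, we obtain

$$v_2=u_1,\qquad v_2'=u_1',\qquad v_1=u_2',\qquad v_1'=u_2.$$

Thus $P'$ meets $Q$ only in $v_1$, and $Q'$ only in $v_2'$. Since $v_2v_1'=u_1u_2$ is an edge, $(v_n,\dots,v_2,v_1',b)$ is a short walk. It is disjoint from $P'$, contrary to (3.5).

By symmetry, assume that the members of $\mathcal B$ pairwise intersect. Then $\mathcal B$ is a triangle or a *star*, that is, a family whose members share a node. Suppose that it is a triangle. Choose a $b$-path for each of its edges and orient that edge from $v_1$ to $v_2$. Some node $c$ is both a tail and a head, so $c=v_1=v_2'$ for two $b$-paths $Q,Q'$. Then $(b,v_2',v_3',\dots)$ is a $b$-path of length at most 3. By (3.7), every $a$-path has $u_1=c$, and so $\mathcal A$ is a star.

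Using symmetry once more, we may assume that $\mathcal B$ is a star, with center $c$. There are three cases.

- If $\mathcal B=\{cp\}$, every $a$-path contains $c$ or $p$. This gives type $\mathcal S_4$.
- If $\mathcal B=\{cp,cq\}$, every $a$-path contains $c$ or both $p$ and $q$. This gives type $\mathcal S_5$.
- If $|\mathcal B|\ge3$, every member of $\mathcal A$ contains $c$. This gives type $\mathcal S_3$.

In each case, the short paths that are neither $a$-paths nor $b$-paths contain the member $ab$. ∎

**Lemma 7.** *If $d=\ell-1$, then the required family exists.*

**Proof.** Among the nodes common to all geodesics, let $y$ be the first and $z$ the last. Put $i=\alpha(y)$ and $j=\alpha(z)$, so that $i\le j$ and $\beta(z)=d-j$.

If $v$ has position $h$ on a short path $R$, then $h\ge\alpha(v)\ge d-(\ell-h)=h-1$. When $\alpha(v)=h-1$, any shortest path from $X$ to $v$, followed by the part of $R$ after $v$, is a geodesic.

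*Claim.* Let $P,Q$ be short paths such that $y$ has position $i$ on $P$ and $y\notin Q$. The first $i$ nodes of each can be replaced by nodes with $\alpha<i$, giving short paths $P',Q'$ of the same lengths, so that every common node $v$ of $P'$ and $Q'$ is a common node of $P$ and $Q$ with $\alpha(v)>i$.

To prove this, let $v$ have position $h\le i+1$ on $R\in\{P,Q\}$. If $\alpha(v)=h-1$, the geodesic just described would put $y$ in position $i+1$ on $R$, which is impossible. So on both paths the nodes in positions $0,\dots,i$ form a dipath of $\Delta$, and all later nodes have $\alpha>i$.

Let $y'$ be the node in position $i$ on $Q$. No single node meets all dipaths of $\Delta$ from $X$ to $\{y,y'\}$. Indeed, the beginning of $Q$ avoids $y$, and any other such node would precede $y$ on every geodesic. By Menger's theorem, $\Delta$ contains disjoint dipaths from $X$ to $y$ and to $y'$. Substituting them for the beginnings of $P$ and $Q$ proves the claim.

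The claim has a mirror image. It applies when $z$ is followed by exactly $d-j$ edges on one path and is absent from the other. It leaves only old common nodes with $\beta>d-j$.

We now show that every short path contains $y$ or $z$. Suppose that $Q$ contains neither, and let $P$ be a geodesic. Apply the claim. Then $P'$ is a geodesic and $Q'$ still avoids $z$, so the mirror claim applies. The resulting paths meet by (3.5). Hence $P$ and $Q$ share a node $v$ with $\alpha(v)>i$ and $\beta(v)>d-j$, which lies strictly between $y$ and $z$ on $P$. Let $h$ be its position on $Q$. If $\alpha(v)=h$, following $Q$ to $v$ and then $P$ gives a geodesic avoiding $y$. If $\alpha(v)=h-1$, following $P$ to $v$ and then $Q$ gives a geodesic avoiding $z$. Both are impossible.

By (3.6), it follows that $i<j$. If $(i,j)=(0,d)$, Lemma 6 applies. We may thus assume that $j-i\le d-1\le2$.

Let $P$ be any short path avoiding $z$, and $Q$ any short path avoiding $y$. Both exist by (3.6). The position of $y$ on $P$ is $i$, since position $i+1$ would give a geodesic avoiding $z$. Symmetrically, $z$ is followed by exactly $d-j$ edges on $Q$. Applying the claim does not affect the occurrences of $z$, so we may apply its mirror image afterwards. We conclude that $P$ and $Q$ share a node $v$ with $\alpha(v)>i$ and $\beta(v)>d-j$. This node comes after $y$ on $P$ and before $z$ on $Q$.

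The part of $Q$ up to $v$ has at most $\ell-(d-j)-1=j$ edges. The part of $P$ from $v$ has at most $\ell-i-1$ edges. Together they form a walk from $X$ to $Y$ that avoids $y$ and $z$, and so has at least $\ell+1$ edges. As $j-i\le2$, both bounds are attained. Thus $v$ is the successor of $y$ on $P$ and the predecessor of $z$ on $Q$. Since $P$ and $Q$ were chosen independently, $v$ is the same for all choices. Every short path therefore contains two of $y,v,z$. ∎

**Lemma 8.** *If $\ell=4$ and $d=2$, then the required family exists.*

**Proof.** Let $(a,c,b)$ be a geodesic. By Lemma 6, we may assume that some short path $R_0$ avoids $a$ and $b$. It contains $c$ by (3.5). As $c\notin X\cup Y$, the position of $c$ on a short path is 1, 2 or 3.

Let $Q$ be a short path containing $a$ but not $c$, and $R$ one containing $c$ but not $a$. Suppose that they share a node $u$ preceding $c$ on $R$. Let $W$ follow $R$ to $u$ and then follow $Q$. This walk avoids $a$ and $c$, and its two parts have at most 2 and 3 edges. Hence:

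(∗) *If $W$ is not short, then $u$ has position 1 on $Q$ and position 2 on $R$, and $c$ has position 3 on $R$.*

Suppose that a short path $Q$ meets $\{a,b,c\}$ only in $a$. It meets the short walk that follows $R_0$ to $c$ and then goes to $b$, so it meets $R_0$ before $c$. The resulting walk $W$ avoids $a,b,c$, and is not short by (3.5). By (∗), $c$ is preceded by three edges on $R_0$. Symmetrically, if a short path meets $\{a,b,c\}$ only in $b$, then $c$ is followed by three edges on $R_0$. These two kinds of paths therefore cannot both exist.

Up to exchanging the roles of $X$ and $Y$, we may now assume that

1. every short path contains $a$ or $c$, and
2. some short path $Q_0$ avoiding $c$ meets $R_0$ before $c$.

This is clear if one of the two kinds exists. If neither does, property 1 holds in both orientations. A short path avoiding $c$ exists by (3.6), and it meets $R_0$ on one side of $c$. We choose the orientation accordingly.

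By property 1, the walk $W$ in (∗) is never short. Applying (∗) to $Q_0$ and $R_0$ shows that $c$ is adjacent to the last node $b'\neq b$ of $R_0$.

Now let $Q$ be any short path avoiding $c$, and $R$ any short path avoiding $a$. The path $Q$ has only one node in $Y$, so it misses $b$ or $b'$. Following $R$ to $c$ and then going to the missed node gives a short walk. Hence $Q$ meets $R$ before $c$. By (∗), the node in position 1 on $Q$ is the node in position 2 on $R$. This node $u$ is therefore independent of $Q$ and $R$, and every short path contains two of $a,c,u$. ∎

**Proof of Theorem 5.** If $d=1$, then by (3.5) the two nodes of a geodesic satisfy the hypothesis of Lemma 6. The remaining pairs $(\ell,d)$ are $(3,2)$, $(4,3)$ and $(4,2)$. They are covered by Lemmas 7 and 8. ∎

### 3.2. *Arbitrary Hop Limits*

For general $L$ we use the following theorem of Bollobás [1]. If $(A_i,B_i)$, $i=1,\dots,m$, are pairs of sets with $|A_i|\le r$ and $|B_i|\le r'$, and $A_i\cap B_j=\emptyset$ exactly when $i=j$, then $m\le\binom{r+r'}{r}$. The next lemma is an application of the standard method of representative families [12]. Related bounds for intersecting families appear in [6].

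**Lemma 9.** *Let $\mathcal P$ be a finite family of nonempty sets of size at most $r$, with no $k$ pairwise disjoint members. There is a $k$-blocking family $\mathcal S$ of subsets of $\bigcup\mathcal P$, of order at most $r\binom{kr}{r}$, each of whose members meets all members of $\mathcal P$.*

**Proof.** Choose a minimal subfamily $\mathcal P'\subseteq\mathcal P$ with the following property: any set of at most $(k-1)r$ elements that misses a member of $\mathcal P$ also misses a member of $\mathcal P'$. By minimality, for each $A\in\mathcal P'$ some set of at most $(k-1)r$ elements misses $A$ and meets all other members of $\mathcal P'$. Bollobás's theorem gives $|\mathcal P'|\le\binom{kr}{r}$.

Put $K=\bigcup\mathcal P'$, and let $\mathcal S$ consist of the subsets of $K$ that meet all members of $\mathcal P$. Suppose that pairwise disjoint sets $A_1,\dots,A_k$ each meet every member of $\mathcal S$. Then $K\setminus A_i\notin\mathcal S$, so some $P_i\in\mathcal P$ satisfies $P_i\cap K\subseteq A_i$. The sets $P_i\cap K$ are pairwise disjoint.

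For $i=1,\dots,k$ in turn, $P_i$ misses $\bigcup_{j\ne i}(P_j\cap K)$, so we can replace it by a member of $\mathcal P'$ that misses this set. The sets $P_i\cap K$ remain pairwise disjoint. At the end all the $P_i$ lie in $K$, so they are pairwise disjoint, a contradiction. ∎

**Proof of Theorem 4, parts 1–3.** The inequalities are valid. Conversely, let $x^F$ satisfy (2.1), and suppose that $F$ has no two node-disjoint $L$-$st$-paths for some $(s,t)\in D$. By (2.1), $F\setminus\{st\}$ contains an $L$-$st$-path. Hence $st\notin F$.

For parts 1 and 2, let $\mathcal S$ be the family given by Theorem 5 for $(N,F)$. Its members pairwise intersect, so each of them meets every $L$-$st$-path of $F$. For part 3, Lemma 9 gives a blocking family with the same property. Here $\mathcal P$ is the family of inner node sets of these paths, $k=2$ and $r=L-1$.

By Lemma 1, for each $S\in\mathcal S$ some barrier $T_S$ of $G-S$ is disjoint from $F$. So $x^F$ violates the corresponding inequality (2.4), which is either an inequality (2.2) or one of those added. ∎

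### 3.3. *Lower Bounds on the Order*

Let $D=\{(s,t)\}$. Call a node *critical* for $F$ if it is the only common inner node of two $L$-$st$-paths of $F$.

**Lemma 10.** *The order of a blocking inequality violated by $x^F$ is at least the number of critical nodes of $F$.*

**Proof.** Let $\mathcal S$ be the family of the inequality, and put $K=\bigcup\mathcal S$. Every $L$-$st$-path of $F$ meets all members of $\mathcal S$. As $\mathcal S$ is blocking, any two such paths share a node of $K$. Thus $K$ contains every critical node. ∎

**Proof of Theorem 4, lower bounds.** By Lemma 10, it suffices to construct edge sets that satisfy (2.1) and (2.2), are not solutions, and have enough critical nodes. The graph $G$ may be taken to be complete on their nodes. The first construction uses the planar obstruction to linking two pairs in an acyclic digraph (compare [13]).

Write $L=2h+3+\varepsilon$ with $h\ge1$ and $\varepsilon\in\{0,1\}$. For $0\le i\le2h$, *layer* $i$ consists of the nodes $(i,\xi)$, where $\xi\in[0,1]$ is a multiple of $2^{-\min(i,2h-i)}$. For $0\le i<h$, join $(i,\xi)$ to $(i+1,\xi')$, and $(2h-i,\xi)$ to $(2h-i-1,\xi')$, whenever $|\xi-\xi'|\le2^{-i-1}$. Using new inner nodes, join $s$ to $(0,0)$ and $(0,1)$ by paths of lengths $1+\varepsilon$ and $2+\varepsilon$. Likewise join $t$ to $(2h,0)$ and $(2h,1)$ by paths of lengths 1 and 2. Let $F_L$ be the resulting edge set.

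An $st$-path has at least $2+\varepsilon$ edges on the four attached paths, and an even number of edges, at least $2h$, between layers. So an $L$-$st$-path visits each layer exactly once.

Two node-disjoint such paths have the same order, by second coordinate, in consecutive layers. Indeed, suppose that their coordinates in the coarser layer are $\xi<\eta$, both multiples of $2^{-i}$. Their coordinates in the finer layer then satisfy

$$\xi'\le\xi+2^{-i-1}\le\eta-2^{-i-1}\le\eta'.$$

One of the two paths would therefore use both $(0,1)$ and $(2h,1)$, and have length $L+1$. Hence $F_L$ is not a solution.

Let $\xi\in[0,1]$ be an odd multiple of $2^{-h}$. Define an $st$-path $P_\xi$ through $(h,\xi)$ by rounding $\xi$ down in the layers before $h$, and up in the layers after $h$. Define $Q_\xi$ by the opposite roundings. Both have length $L$, and their only common inner node is $(h,\xi)$. The path $P_0$ through the nodes $(i,0)$ has length $L-1$ and avoids this node. So no inner node and no edge lies on all $L$-$st$-paths, and (2.1) and (2.2) hold.

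We have found $2^{h-1}=2^{\lfloor(L-5)/2\rfloor}$ critical nodes. When $L=5$, the pairs $P_0,P_{1/2}$ and $P_0,Q_{1/2}$ show that $(0,0)$ and $(2,0)$ are critical as well. Hence $\kappa(5)=3$.

For $L=6$, take the edges

$$sa,\ ab,\ bt,\ ac,\ ap,\ pq,\ cp,\ cq,\ bp,\ bq.$$

Add three paths with new inner nodes: from $s$ to $c$ of length 3, from $c$ to $t$ of length 4, and from $q$ to $t$ of length 3. Writing $\sim$ for these paths, we have the 6-$st$-paths

$$R_1=sabt,\quad R_2=sac\sim t,\quad R_3=sapq\sim t,\quad R_4=s\sim cpbt,\quad R_5=s\sim cqbt.$$

The only 6-$st$-paths avoiding $a$ are $R_4$ and $R_5$, and the only one avoiding both $b$ and $c$ is $R_3$. So every 6-$st$-path contains a member of $\mathcal S_5$, and the edge set is not a solution.

The pairs $(R_1,R_2)$, $(R_1,R_4)$, $(R_2,R_4)$, $(R_3,R_4)$ and $(R_3,R_5)$ show that $a,b,c,p,q$ are critical. They also show that no inner node and no edge lies on all 6-$st$-paths. Hence $\kappa(6)=5$. ∎

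## 4. FACETS OF THE TNHNDP POLYTOPE

Let TNHNDP$(G,L)$ be the convex hull of the incidence vectors of the solutions. In this section $G$ is complete, $|N|\ge4$ and $D=\{(s,t)\}$. Then $E$ and all the sets $E\setminus\{e\}$ are solutions, so the polytope is full dimensional. The next theorem concerns the blocking inequalities that remove an integer point of the system of [4].

**Theorem 11.** *Under these assumptions, let $x(T)\ge1$ be a blocking inequality violated by some integer point of (2.1)–(2.3). It defines a facet of TNHNDP$(G,L)$ if and only if $(E\setminus T)\cup\{e\}$ is a solution for every $e\in T$.*

**Proof.** Put $F=E\setminus T$. Suppose that $F\cup\{e\}$ is not a solution for some $e\in T$. Then every solution with $x(T)=1$ also satisfies $x(e)=0$, and the face is not a facet.

Conversely, assume the condition. The set $F$ is not a solution, and $x^F$ satisfies (2.1) by monotonicity. So $F\setminus\{f\}$ contains an $L$-$st$-path for every $f\in E$, and consequently $st\in T$.

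Let $\gamma x=\gamma_0$ be an equation satisfied by the whole face. The solutions $F\cup\{e\}$, $e\in T$, lie on the face, so $\gamma$ is constant on $T$. For $f\in F$, the set $(F\setminus\{f\})\cup\{st\}$ is also a solution on the face. Comparing it with $F\cup\{st\}$ gives $\gamma(f)=0$. The equation is thus a multiple of $x(T)=1$. ∎

**Corollary 12.** *If $G$ is complete, $|N|\ge4$ and $|D|=1$, then parts 1–3 of Theorem 4 remain true when only facet defining blocking inequalities are added.*

**Proof.** Take an edge set that satisfies (2.1) and (2.2) but is not a solution, and extend it to a maximal set $F$ that is not a solution. By Theorem 4, $x^F$ violates one of the added inequalities $x(T)\ge1$. The set $E\setminus T$ contains $F$ and is not a solution, so it equals $F$. By maximality and Theorem 11, the inequality defines a facet. It also cuts off the original set. ∎

## 5. EDGE-DISJOINT PATHS AND HIGHER CONNECTIVITY

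The usual line graph construction transfers Theorem 5 to edge-disjoint paths, at the cost of one hop.

**Corollary 13.** *Let $2\le L\le5$, and let $F$ contain an $L$-$st$-path but no two edge-disjoint ones. There is an $(L+1)$-admissible family $\mathcal S$ of subsets of $F$ such that every $L$-$st$-path of $F$ contains a member of $\mathcal S$.*

**Proof.** To the line graph of $(N,F)$ add nodes $s^*$ and $t^*$, adjacent to the edges at $s$ and at $t$, respectively. The edge set of an $L$-$st$-path is the inner node set of an $(L+1)$-$s^*t^*$-path. Conversely, the inner nodes of an $(L+1)$-$s^*t^*$-path form a connected set of at most $L$ edges covering $s$ and $t$, which contains an $L$-$st$-path. The new graph thus has no two node-disjoint $(L+1)$-$s^*t^*$-paths, and Theorem 5 applies. ∎

An *edge-blocking inequality* is an inequality (2.4) in which $\mathcal S$ is a blocking family of subsets of $E$. The proof of Theorem 3 shows that it is valid for the TEHNDP.

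**Theorem 14.** *For $L=5$, the TEHNDP is formulated by (2.1), (2.3) and the edge-blocking inequalities of types $\mathcal S_3$, $\mathcal S_4$ and $\mathcal S_5$.*

**Proof.** Suppose that $x^F$ satisfies (2.1) but $F$ fails a demand $(s,t)$. The family of Corollary 13 cannot have type $\mathcal S_1$, since no edge lies on all $L$-$st$-paths of $F$. Each of its members meets all these paths, and Lemma 1 gives a violated inequality. ∎

We now require $k\ge2$ disjoint paths for each demand. In the edge-disjoint version, call the edges *items*. In the node-disjoint version, the items for $(s,t)$ are the nodes other than $s$ and $t$, together with the edge $st$ if it exists.

**Theorem 15.** *For all $k,L\ge2$, each of the two versions is formulated by (2.3) and the inequalities (2.4) in which $\mathcal S$ is a $k$-blocking family of sets of items, of order at most $L\binom{kL}{L}$.*

**Proof.** An $L$-$st$-path contains between 1 and $L$ items, and paths are disjoint exactly when their item sets are. If $x^F$ violates one of the inequalities, the item set of each $L$-$st$-path of $F$ meets every member of $\mathcal S$. So no $k$ of these paths are disjoint. Conversely, if $F$ fails a demand, apply Lemma 9 to the item sets of its $L$-$st$-paths, with $r=L$. Lemma 1 then gives a violated inequality. ∎

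## 6. SEPARATION

We return to two paths, and give formulations that can be separated exactly in polynomial time, also at fractional points.

Fix $(s,t)\in D$. Let $\lambda\in\mathbb R_+^E$ and $\mu\in\mathbb R_+^N$, with $\mu(s)=\mu(t)=0$, satisfy

$$\lambda(P)+\mu(P)\ge1\quad\text{for every }L\text{-}st\text{-path }P\text{ of }G,\tag{6.8}$$

where the sums are over the edges and the nodes of $P$. Adding (6.8) for two node-disjoint paths shows that the *metric inequality*

$$\lambda x\ge2-\mu(N)\tag{6.9}$$

is valid for the TNHNDP. When $\mu=0$, it is also valid for the TEHNDP. Inequalities (2.1) are of this form with $\mu=0$.

By linear programming duality, a vector $x\ge0$ satisfies (6.9) for $(s,t)$ exactly when two units of flow can be sent along $L$-$st$-paths, with edge capacities $x$ and unit capacities on inner nodes. Thus (6.9) are the path form of Benders cuts such as those of [2]. Their separation uses the familiar layered representation [2, 8].

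**Theorem 16.** *Inequalities (6.9), with or without the restriction $\mu=0$, can be separated by solving, for each demand, one linear program with $O(L(|N|+|E|))$ variables and constraints.*

**Proof.** Condition (6.8) holds if and only if there are numbers $\pi_h(v)$, for $0\le h\le L$ and $v\in N$, such that

$$\pi_h(s)=0,\qquad\pi_h(t)\ge1,\qquad\pi_{h+1}(v)\le\pi_h(u)+\lambda(uv)+\mu(v).\tag{6.10}$$

The last constraint is imposed for $h<L$ and both orientations of each edge $uv$. Sufficiency follows by summing along a path. For necessity, let $\pi_h(v)$ be the minimum of 1 and the least $(\lambda,\mu)$-length of an $sv$-walk with at most $h$ edges.

Given $\bar x\ge0$, minimize $\lambda\bar x+\mu(N)$ over $\lambda,\mu,\pi$ subject to (6.10). An inequality is violated exactly when the optimum is less than 2. ∎

The structure theorem determines exactly when these inequalities suffice.

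**Theorem 17.** *Inequalities (2.3) and (6.9) formulate the TNHNDP for all $G$ and $D$ if and only if $L\le6$. With $\mu=0$, they formulate the TEHNDP for all $G$ and $D$ if and only if $L\le5$.*

**Proof.** Suppose that $F$ fails a demand $(s,t)$. We may assume that $x^F$ satisfies (2.1). As before, $F$ then contains an $L$-$st$-path and $st\notin F$.

In the node case with $L\le6$, Theorem 5 gives integer node weights $\omega$ with odd total $\Omega$, such that every $L$-$st$-path of $F$ has weight at least $(\Omega+1)/2$. Put $\mu=2\omega/(\Omega+1)$ and $\lambda=x^{E\setminus F}$. Then (6.8) holds, while $\lambda x^F=0<2-\mu(N)$.

In the edge case with $L\le5$, Corollary 13 gives such weights on $F$. Put $\lambda=2\omega/(\Omega+1)$ on $F$ and $\lambda=1$ elsewhere. Then (6.8) holds with $\mu=0$, while $\lambda x^F<2$.

Now let $L\ge7$ in the node case, and consider the set $F_L$ of Section 3.3, for which $h\ge2$. Choose distinct odd multiples $\xi,\eta\in[0,1]$ of $2^{-h}$. Each inner node, and hence each edge, lies on at most two of the paths $P_\xi,Q_\xi,P_\eta,Q_\eta$. Adding (6.8) for these four paths gives $2\lambda(F_L)+2\mu(N)\ge4$. So $F_L$ satisfies all metric inequalities without being a solution.

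For $L\ge6$ in the edge case, we adapt the standard two-commodity example on a cycle $(v_1,v_2,v_3,v_4)$. Add the edges $sv_1$ and $v_4t$, and new paths of length $L-3$ from $s$ to $v_2$ and from $v_3$ to $t$. Two $L$-$st$-paths cross the cycle from $v_1$ to $v_3$, and two cross it from $v_2$ to $v_4$. Together they use every edge twice, so all inequalities (6.9) with $\mu=0$ hold.

A path using both long attachments has length at least $2L-5>L$. Two edge-disjoint $L$-$st$-paths would therefore have to join $v_1$ to $v_3$ and $v_2$ to $v_4$ along the cycle, which is impossible. ∎

For larger fixed hop limits, a weighted form of (2.4) can be used. Let $\mathcal S$ be a blocking family as in part 3 of Theorem 4. Let $\lambda\in\mathbb R_+^E$ satisfy $\lambda(P)\ge1$ for every $L$-$st$-path $P$ of $G$ that misses some member of $\mathcal S$. We call $\lambda x\ge1$ a *weighted blocking inequality*.

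**Theorem 18.** *For every fixed $L\ge2$, inequalities (2.3), (6.9) and the weighted blocking inequalities formulate the TNHNDP and can be separated in polynomial time.*

**Proof.** Of two node-disjoint paths, at least one misses a member of $\mathcal S$, so the inequalities are valid. The system contains (2.1). Taking for $\lambda$ the incidence vector of $\bigcup_ST_S$ shows that it also contains (2.2) and the inequalities of part 3 of Theorem 4. It is therefore a formulation.

For fixed $L$, there are polynomially many families $\mathcal S$. For each demand and each family, minimize $\lambda\bar x$ over $\lambda\ge0$, subject to one copy of (6.10) for each $S\in\mathcal S$, written on $G-S$ with $\mu=0$. A weighted blocking inequality is violated exactly when one of these optima is less than 1. Theorem 16 handles (6.9). ∎

## 7. CONCLUSION

We have extended the natural formulation of the TNHNDP from $L\le4$ to every hop limit. One additional type of inequality suffices for $L=5$, and three types suffice for $L=6$. The same three types, placed on edges, give a formulation of the TEHNDP for $L=5$. This settles, for both problems, the case $L=5$ left open in [4]. In these cases the metric inequalities also give a formulation, separable with one linear program per demand, and for every larger $L$ they do not.

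Several questions remain. Our bounds on $\kappa(L)$ differ in the base of the exponential. The algorithm of Theorem 18 is polynomial for fixed $L$ but is not meant for practical use, and a short list of families for $L=7$ would be valuable. The facet results concern a single demand. Finally, we have not tested the new inequalities computationally, and their effect within a Branch-and-Cut algorithm remains to be measured.

## REFERENCES

[1] B. Bollobás, On generalized graphs, Acta Math Acad Sci Hungar 16 (1965), 447–452.

[2] Q. Botton, B. Fortz, L. Gouveia, and M. Poss, Benders decomposition for the hop-constrained survivable network design problem, INFORMS J Comput 25 (2013), 13–26.

[3] G. Dahl, Notes on polyhedra associated with hop-constrained paths, Oper Res Lett 25 (1999), 97–100.

[4] I. Diarrassouba, H. Kutucu, and A.R. Mahjoub, Two node-disjoint hop-constrained survivable network design and polyhedra, Networks 67 (2016), 316–337.

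[5] I. Diarrassouba, M. Mahjoub, A.R. Mahjoub, and H. Yaman, k-node-disjoint hop-constrained survivable networks: Polyhedral analysis and branch and cut, Ann Telecommun 73 (2018), 5–28.

[6] P. Erdős and L. Lovász, "Problems and results on 3-chromatic hypergraphs and some related questions," Infinite and finite sets, North-Holland, Amsterdam, 1975, pp. 609–627.

[7] H. Garcia-Molina and D. Barbara, How to assign votes in a distributed system, J ACM 32 (1985), 841–860.

[8] L. Gouveia, P. Patricio, and A. de Sousa, "Compact models for hop-constrained node survivable network design, an application to MPLS," Telecommunications planning: Innovations in pricing, network design and management, Springer, Berlin, 2005, pp. 167–180.

[9] D. Huygens and A.R. Mahjoub, Integer programming formulations for the two 4-hop-constrained paths problem, Networks 49 (2007), 135–144.

[10] D. Huygens, A.R. Mahjoub, and P. Pesneau, Two edge-disjoint hop-constrained paths and polyhedra, SIAM J Discrete Math 18 (2004), 287–312.

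[11] L. Lovász, V. Neumann-Lara, and M. Plummer, Mengerian theorems for paths of bounded length, Period Math Hungar 9 (1978), 269–276.

[12] B. Monien, How to find long paths efficiently, Ann Discrete Math 25 (1985), 239–254.

[13] C. Thomassen, The 2-linkage problem for acyclic digraphs, Discrete Math 55 (1985), 73–87.
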